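# How Many Losses Are Tied at a Spectral Risk Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral risk of smooth losses is nonsmooth only where two losses coincide, and several optimization methods succeed or fail according to whether this happens at the minimizer. We determine how often it does. For linear regression with $d$ continuous features, a smooth convex loss and any bounded spectrum, the number of ties at the empirical minimizer converges in law to a sum of $d$ independent Bernoulli variables. The ranks at which the ties occur are described by a ratio of two determinants. For least squares with Gaussian noise, the limit is $\mathrm{Binomial}(d,1-1/\kappa)$, where $\kappa$ is the spectral risk of a $\chi^2_1$ variable. For Gaussian data, we also prove a finite-sample bound under which the probability of having no ties is exponentially small in $d$. Almost surely, one tie suffices to make smoothing inexact and to keep the unstabilized sort-and-refit iteration away from the minimizer.

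## 1 Introduction

Most models are trained by minimizing the average of $n$ losses $\ell_1(w),\dots,\ell_n(w)$ over $w\in\mathbb R^d$. When large losses matter more than small ones, the average can be replaced by a spectral risk
$$R_\sigma(w)=\sum_{i=1}^n\sigma_i\,\ell_{[i]}(w),\qquad \sigma_i=\int_{(i-1)/n}^{i/n}s(u)\,du .$$
Here $\ell_{[1]}\le\dots\le\ell_{[n]}$ are the sorted losses, and the spectrum $s$ is a nondecreasing probability density on $[0,1]$. Table 1 lists the usual choices.

**Table 1.** Common spectra.

| Spectral risk | Parameter | $s(u)$ |
|---|---|---|
| $\alpha$-CVaR | $0<\alpha<1$ | $\alpha^{-1}\mathbf 1\{u>1-\alpha\}$ |
| $\rho$-ESRM | $\rho>0$ | $\rho e^{\rho u}/(e^\rho-1)$ |
| $r$-Extremile | $r\ge1$ | $ru^{r-1}$ |

Ties between losses are central to the design of algorithms for $R_\sigma$. Mehta et al. [12] showed that a small amount of smoothing leaves the minimizer unchanged if the losses there are distinct. Ge and Jiang [4] noted that this condition is hard to check. They gave a two-sample example in which a tie makes the iterates oscillate, and they built the SOREL algorithm around a proximal term that prevents this.

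This leaves a basic question: on random data, are ties at the minimizer exceptional or typical? The minimizer of a smooth objective generically avoids a given hypersurface, whereas that of a polyhedral objective generically sits at a vertex. Spectral risks turn out to follow neither pattern. The number of ties stays random as $n\to\infty$, and every value from $0$ to $d$ has positive limiting probability.

**Our Contributions.** i) We find the limit law of the number and ranks of the ties for every bounded spectrum. If $H$ is the curvature of the objective with frozen weights and $H+C$ is its full curvature, the probability of no ties tends to $\det H/\det(H+C)$. ii) For Gaussian least squares, we bound this probability for finite $n$ and $d$. The bound is asymptotically exact for fixed $d$ and decays exponentially in $d$. iii) We show that the distinctness condition of [12] is almost surely necessary as well as sufficient. Our formula therefore gives the limiting probability that smoothing is exact, and shows that the obstruction behind SOREL is typical.

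## 2 Related work

**Statistical Properties of the Spectral Risk.** Mehta et al. [11] compare empirical and population spectral risks. Zhou and Yuan [17] obtain limit laws for spectral-risk portfolios, where the Hessian is a mixture of conditional covariances. Our matrix $C$ has the same form, and our quadratic expansion uses the convexity method of Pollard [13] and Knight [9] together with the variational formula of Rockafellar and Uryasev [15]. Such results locate the minimizer to within $o(n^{-1/2})$, which is too coarse to decide whether two losses are equal.

**Active Sets of Random Convex Programs.** In polyhedral problems, the number of active kinks is usually deterministic. For example, a regression quantile generically interpolates $d$ observations [10]. Hejný et al. [6] derive limit laws for the pattern selected by a fixed nonsmooth regularizer. In our problem the kinks depend on the data and their number grows with $n$. Drusvyatskiy and Lewis [3] prove nondegeneracy under almost every linear perturbation. Amelunxen and Bürgisser [1] express the rank distribution of solutions to random semidefinite programs through curvature measures. We borrow from Steiner-type formulas [2] the idea of separating faces of different dimensions by a scaling parameter. Decompositions of a count into independent Bernoulli variables are familiar from determinantal processes [8].

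**Existing Optimization Methods.** LSVRG [11] and Prospect [12] are analyzed for a smoothed spectral risk, and [12, Proposition 2] transfers the guarantee to $R_\sigma$ when the optimal losses are distinct. SOREL [4] and the augmented Lagrangian method of Xiao et al. [16] treat the nonsmooth problem directly. We know of no earlier result on the probability that the distinctness condition holds.

## 3 Ties at the Optimum

Let $(x_i,y_i)$ be independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Put $r_i(w)=y_i-x_i^\top w$ and $\ell_i(w)=\phi(r_i(w))$. We study the minimizer $\hat w$ of
$$F_n(w)=R_\sigma(w)+\frac{\mu_n}2\|w\|^2=\max_{\lambda\in\Pi_\sigma}\mathcal L(w,\lambda),\qquad \mathcal L(w,\lambda)=\sum_i\lambda_i\ell_i(w)+\frac{\mu_n}2\|w\|^2,$$
where $\Pi_\sigma$ is the convex hull of the permutations of $\sigma$. The tied ranks and the number of ties are
$$T(w)=\{k:\ell_{[k]}(w)=\ell_{[k+1]}(w)\},\qquad K_n=|T(\hat w)|.$$

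The population objective is $F(w)=\int_0^1s(u)Q_w(u)\,du+\frac\mu2\|w\|^2$, where $Q_w$ is the quantile function of $\phi(y-x^\top w)$. Let $w^\star$ be its minimizer and let $\varepsilon=y-x^\top w^\star$.

**Assumption 1.** The loss $\phi$ is even and $C^2$, with $0<\phi''\le L$. The spectrum $s$ is bounded. Moreover, $\mu_n\ge0$ and $\mu_n=\mu+O(n^{-1/2})$.

**Assumption 2.** For some constant $M$:

(a) $\mathbb E\|x\|^4+\mathbb Ey^4<\infty$, and $x$ has a density that is bounded away from zero on some ball.

(b) Given $x$, $y$ has a positive, jointly continuous density with $f(y|x)\le M$ and $|y|f(y|x)\le M(1+\|x\|)$.

(c) $\mathbb E\big[\|x\|\,\big|\,|\varepsilon|\big]\le M(1+|\varepsilon|)$.

Assumption 1 covers the square, log-cosh and pseudo-Huber losses, all spectra in Table 1, and the choice $\mu_n=1/n$ made in [4]. Assumption 2 holds for every nondegenerate Gaussian pair $(x,y)$. It also permits heteroscedastic noise and a misspecified model.

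### 3.1 Challenges of Counting Ties

**Ties Disappear from the Limiting Objective.** After rescaling, $F_n$ converges to a quadratic, which has no kinks. To recover them, we first add a random linear term to $F_n$. The probability that the minimizer lies on a given face is then proportional to the volume of the subgradients on that face. Multiplying every kink by $z$ multiplies this volume by about $z^k$ on a face with $k$ ties. The total volume thus becomes a generating function, and it can be read from a quadratic limit.

**The Problem Has No Added Linear Term.** An arbitrarily small perturbation of the data can break a tie, so the linear term cannot be removed by continuity. We instead translate a small fraction of the samples, which barely changes the law of the data. A change of variables converts this translation into a linear term while preserving every residual at the minimizer exactly.

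### 3.2 The Deformed Objective

A *sorted weight vector* at $w$ is $(\sigma_{R_i})_{i\le n}$, where the ranking $R$ sorts the losses at $w$. Let $R^0$ be the almost surely unique ranking at $w^\star$, with weight vector $\lambda^0$. For $1\le k<n$ define
$$\Delta_k=\sigma_{k+1}-\sigma_k,\qquad S_k(w)=\sum_{j>k}\ell_{[j]}(w),\qquad S_k^0(w)=\sum_{i:\,R_i^0>k}\ell_i(w).$$
For a continuous function $z:[0,1]\to(0,1]$, write $z_k=z(k/n)$ and set
$$F_n^z(w)=\mathcal L(w,\lambda^0)+\sum_{k}z_k\Delta_k\big(S_k(w)-S_k^0(w)\big),\qquad Z(w)=\prod_{k\in T(w)}z_k .$$
Summation by parts gives
$$F_n^z=\sigma_1\sum_i\ell_i+\sum_k\Delta_k\big(z_kS_k+(1-z_k)S_k^0\big)+\frac{\mu_n}2\|\cdot\|^2. \tag{1}$$
Hence $F_n^z$ is convex and $F_n^1=F_n$.

## 4 Theoretical Analysis

Let $G$ be the distribution function of $|\varepsilon|$, let $q=G^{-1}$, and let $U=G(|\varepsilon|)$. Write $ds$ for the Stieltjes measure of $s$ on $(0,1)$. Define
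$$H=\mathbb E\big[s(U)\phi''(\varepsilon)xx^\top\big]+\mu I,$$
$$\Gamma(u)=\phi'(q(u))\,G'(q(u))\,\mathrm{Cov}\big(\mathrm{sgn}(\varepsilon)\,x\ \big|\ |\varepsilon|=q(u)\big),\qquad C_z=\int z(u)\,\Gamma(u)\,ds(u),$$
and $C=C_1$. Unless stated otherwise, Assumptions 1 and 2 are in force, $d$ is fixed, and $n\to\infty$. All proofs are in Appendix A.

The first lemma gives the curvature of the deformed objective.

**Lemma 1.** There are random vectors $b_n=O_P(1)$, not depending on $z$, such that uniformly for $h$ in compact sets,
$$n\big[F_n^z(w^\star+h/\sqrt n)-F_n^z(w^\star)\big]=b_n^\top h+\tfrac12h^\top(H+C_z)h+o_P(1).$$

The Monge–Ampère measure of a convex function $\Phi$ is $\mathrm{MA}[\Phi](B)=\mathrm{vol}\big(\bigcup_{w\in B}\partial\Phi(w)\big)$. The second lemma shows that this measure counts ties.

**Lemma 2.** Let $\eta_n\to0$. Uniformly over Borel subsets $B$ of the ball $\|w-w^\star\|\le\eta_n$,
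$$\mathrm{MA}[F_n^z](B)=(1+o_P(1))\int_BZ\;d\,\mathrm{MA}[F_n].$$

Together with the change of variables described in Section 3.1, these lemmas yield our main result.

**Theorem 1.** For every continuous $z:[0,1]\to(0,1]$,
$$\lim_{n\to\infty}\ \mathbb E\prod_{k\in T(\hat w)}z(k/n)=\frac{\det(H+C_z)}{\det(H+C)}. \tag{2}$$

**Corollary 1.** Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $H^{-1}C$. Then $K_n$ converges in law to a sum of independent Bernoulli variables with means $\gamma_j/(1+\gamma_j)$. In particular,
$$\mathbb P(K_n=0)\to\frac{\det H}{\det(H+C)},\qquad \mathbb EK_n\to\mathrm{tr}\big((H+C)^{-1}C\big).$$
All $\gamma_j$ are positive unless $s$ is constant on $(0,1)$.

**Corollary 2.** Suppose also that $\mu=0$ and $y=x^\top w_0+\varepsilon_0$, where $\varepsilon_0$ is independent of $x$, and either $\mathbb Ex=0$ or $\varepsilon_0$ is symmetric. Then $w^\star=w_0$ and
$$K_n\Rightarrow\mathrm{Binomial}\Big(d,\frac{\gamma}{1+\gamma}\Big),\qquad \gamma=\frac{\int\phi'(q(u))\,G'(q(u))\,ds(u)}{\mathbb E[s(U)\phi''(\varepsilon)]}.$$
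For the square loss and centered Gaussian noise, $1+\gamma$ equals the spectral risk $\kappa$ of a $\chi_1^2$ variable. Thus $K_n\Rightarrow\mathrm{Binomial}(d,1-1/\kappa)$.

This limit does not depend on the distribution of the features. When the features are Gaussian too, a separate argument allows the dimension to grow.

**Theorem 2.** Let $(x,y)$ be centered nondegenerate Gaussian, $\phi(r)=r^2/2$ and $\mu_n=0$. For all $n$, $d$ and $\sigma$ with at least $d+1$ positive weights,
$$\mathbb P(K_n=0)\le\mathbb E\,\kappa_n^{-d},\qquad \kappa_n=\frac{\sum_i\sigma_i\,(g^2)_{[i]}}{n^{-1}\sum_ig_i^2}\ge1,$$
where $g\sim N(0,I_n)$ and $(g^2)_{[i]}$ are its sorted squared entries. For a fixed bounded spectrum and $1<\kappa'<\kappa$, the right side is at most $(\kappa')^{-d}+c_1e^{-c_2n}$, where $c_1,c_2>0$ depend only on $s$ and $\kappa'$.

For fixed $d$, the bound tends to $\kappa^{-d}$, which is the exact limit in Corollary 2.

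We now turn to algorithms. The smoothed objective is $\max_{\lambda\in\Pi_\sigma}\{\mathcal L(w,\lambda)-\nu\|\lambda-\mathbf 1/n\|^2\}$. The unstabilized iteration discussed in [4] is
$$w_{j+1}=\arg\min_w\mathcal L(w,\lambda^{(j)}),\qquad\lambda^{(j)}\text{ a sorted weight vector at }w_j. \tag{3}$$

**Proposition 1.** Suppose at least $d+2$ weights are positive. Almost surely, the following hold.

- If $K_n=0$, then $F_n$ is differentiable at $\hat w$, $\hat w$ is a fixed point of (3), and $\hat w$ minimizes the smoothed objective for all small $\nu>0$.
- If $K_n\ge1$, then $F_n$ is not differentiable at $\hat w$, and for all small $\nu>0$ the point $\hat w$ fails to minimize the smoothed objective. After its first step, (3) stays a positive distance from $\hat w$, for every initial point and every rule for breaking ties.

The smoothing statement in the first case is due to [12].

**Remark 1.** Theorem 1 uses the density of $x$, so it does not cover an intercept or discrete features. It gives no rate of convergence.

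## 5 Numerical Values

Table 2 evaluates Corollary 2 for the spectra and dimensions used in the experiments of [4]. For CVaR, $\kappa=1+qG'(q)/\alpha$ with $q=q(1-\alpha)$. The other two values of $\kappa$ come from one-dimensional quadrature. These are limits under Gaussian noise, not measurements on the benchmark datasets.

**Table 2.** Limiting tie probabilities for least squares with Gaussian noise.

| Spectral risk | $\kappa$ | $1-1/\kappa$ | No ties, $d=4$ | No ties, $d=6$ | No ties, $d=8$ |
|---|---|---|---|---|---|
| $0.5$-CVaR | 1.857 | 0.46 | 0.084 | 0.024 | 0.007 |
| $2$-ESRM | 1.697 | 0.41 | 0.12 | 0.042 | 0.015 |
| $2.5$-Extremile | 1.885 | 0.47 | 0.079 | 0.022 | 0.006 |

With eight features and a large sample, the distinctness condition holds about one time in a hundred.

## 6 Conclusion

The ties at a spectral risk minimizer have an explicit limit law, determined by how much of the curvature comes from reordering the losses. Under Gaussian noise, the standard spectra produce between $0.4$ and $0.5$ ties per feature on average. Ties are therefore the usual situation, and more data does not remove them.

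Open questions include discrete designs, classification losses, and the full law of $K_n$ when $d$ is proportional to $n$.

# Appendix

## A Proofs

We use three standard facts about finite convex functions on Euclidean space.

- **(F1)** Pointwise convergence in probability to a deterministic function implies locally uniform convergence in probability [13].
- **(F2)** If the functions converge locally uniformly to a positive definite quadratic, their subgradients converge locally uniformly to its gradient [14, §24]. The minimizers of their linear perturbations also converge, uniformly over bounded perturbations.
- **(F3)** $\mathrm{MA}[\Phi]$ is a Borel measure, and locally uniform convergence of $\Phi$ implies convergence of $\mathrm{MA}[\Phi]$ against compactly supported continuous functions [5, §§1.1–1.2].

Recall that $\partial F_n(w)$ is the convex hull of the vectors $\nabla\mathcal L(w,\lambda)$ over the sorted weight vectors $\lambda$ at $w$. Except in the proof of Theorem 2, we take $n$ large enough that at least $d+2$ weights are positive. We write $X$ for the $n\times d$ feature matrix and $\mathbf y$ for the response vector.

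Assumption 1 gives $|\phi'(r)|\le L|r|$. By Assumption 2(b), the conditional density of $\varepsilon$ satisfies
$$f_\varepsilon(e|x)\le M,\qquad |e|\,f_\varepsilon(e|x)\lesssim1+\|x\|. \tag{4}$$
The conditional law in the definition of $\Gamma$ is given by
$$G'(e)\,\mathbb E\big[a(\mathrm{sgn}(\varepsilon)x)\,\big|\,|\varepsilon|=e\big]=\sum_\pm\mathbb E\big[a(\pm x)f_\varepsilon(\pm e|x)\big].$$
This law has a density, so $\Gamma(u)\succ0$ on $(0,1)$. By (4), $\Gamma$ is bounded. Since $x$ has a density, $H\succ0$.

Next we check that $w^\star$ is well defined. We have $F(w)\ge\mathbb E\phi(y-x^\top w)$, so $F$ is coercive. Let $U_w$ be the distribution function of $|y-x^\top w|$ evaluated at $|y-x^\top w|$. The rearrangement inequality gives
$$F(w')\ge\mathbb E\big[s(U_w)\phi(y-x^\top w')\big]+\tfrac\mu2\|w'\|^2,$$
with equality at $w'=w$. These minorants are strictly convex, hence so is $F$. Also $s(U_{w'})\to s(U_w)$ almost surely as $w'\to w$. Applying the inequality in both directions shows that $F$ is differentiable, with the gradient of its minorant. Thus $w^\star$ is unique and is characterized by
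$$\mathbb E[s(U)\phi'(\varepsilon)x]=\mu w^\star. \tag{5}$$

### A.1 General position

**Lemma 3.** Almost surely:

(a) Every $\mathcal L(\cdot,\lambda)$ with $\lambda\in\Pi_\sigma$ is coercive and has a positive definite Hessian. In particular, $F_n$ is strictly convex.

(b) At every $w$, the $|T(w)|$ equations $r_i=\pm r_j$ between consecutive tied losses have linearly independent normals. In particular, $|T(w)|\le d$.

(c) For each fixed $\lambda\in\Pi_\sigma$, the minimizer of $\mathcal L(\cdot,\lambda)$ has no ties. (The null set may depend on $\lambda$.)

*Proof.* Almost surely, any $d$ of the $x_i$ are linearly independent. This gives (a).

The equations in (b) read $B\mathbf y=BXw$, where $B$ has linearly independent rows and belongs to a finite set of matrices. Given $X$, the vector $B\mathbf y$ has a density. If $BX$ does not have full row rank, then almost surely the system has no solution.

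For (c), fix $X$. By the implicit function theorem, the optimal residual vector is $C^1$ in $\mathbf y$, with derivative
$$I-X(X^\top DX+\mu_nI)^{-1}X^\top D,\qquad D=\mathrm{diag}(\lambda_i\phi''(r_i)).$$
If the gradient of $r_i\pm r_j$ vanished, we would have $\mathbf e_i\pm\mathbf e_j=DXb$ for some $b\ne0$. Then $x_k^\top b=0$ for at least $d$ indices $k$, which is impossible. Hence the zero set of $r_i\pm r_j$ is null. ∎

*Proof of Proposition 1.* Let $\bar\lambda$ be a sorted weight vector at $\hat w$, averaged over each block of tied losses. For small $\nu$, the vector $\ell(\hat w)-2\nu\bar\lambda$ has the same order and the same ties as $\ell(\hat w)$. So $\bar\lambda$ maximizes its inner product with $\lambda$ over $\Pi_\sigma$. This is the optimality condition for $\bar\lambda$ in the smoothed maximum. The gradient of the smoothed objective at $\hat w$ is therefore $\nabla\mathcal L(\hat w,\bar\lambda)$.

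If $K_n=0$, then $F_n=\mathcal L(\cdot,\bar\lambda)$ near $\hat w$, and the first case follows.

The permutations of $\sigma$ and their block averages form a finite deterministic set. If $K_n\ge1$, Lemma 3(c) shows that $\nabla\mathcal L(\hat w,\lambda)\ne0$ for every $\lambda$ in this set. Hence $\partial F_n(\hat w)$ contains both zero and a nonzero vector, and the smoothed gradient is nonzero. Finally, the iterates of (3) lie in a finite set that does not contain $\hat w$. ∎

### A.2 The quadratic expansion

Fix $\eta_n\to0$ and let $\mathcal B_n=\{w:\|w-w^\star\|\le\eta_n\}$. Call $\lambda\in\mathbb R^n$ *admissible* if each $\lambda_i$ lies between the least and greatest weights that sample $i$ receives in sorted weight vectors at points of $\mathcal B_n$.

**Lemma 4.** Uniformly over admissible $\lambda$ and $w\in\mathcal B_n$,
$$\frac1n\sum_i\big(n\lambda_i-s(U_i)\big)^2=o_P(1),\qquad\nabla^2\mathcal L(w,\lambda)=H+o_P(1).$$

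*Proof.* Fix $a>0$. All but an $o_P(1)$ fraction of the samples have $\eta_n\|x_i\|\le a$, and for these $\big||r_i(w)|-|\varepsilon_i|\big|\le a$ on $\mathcal B_n$. The function $G$ is $2M$-Lipschitz. By the Glivenko–Cantelli theorem, every rank $R_i$ of such a sample satisfies $|R_i/n-U_i|\le4Ma+o_P(1)$, uniformly.

Extend $s$ by constants outside $[0,1]$. With probability tending to one, these samples all have $n\lambda_i\in[s(U_i-5Ma),\,s(U_i+5Ma)]$. This interval has expected length at most $10Ma\|s\|_\infty$. Since $0\le n\lambda_i\le\|s\|_\infty$ and $a$ is arbitrary, the first claim follows.

The second claim follows from the first, the Cauchy–Schwarz inequality, the law of large numbers, and
$$\mathbb E\Big[\|x\|^2\sup_{|t|\le\eta_n\|x\|}|\phi''(\varepsilon+t)-\phi''(\varepsilon)|\Big]\to0. \qquad ∎$$

**Lemma 5.** The vectors $b_n=\sqrt n\,\nabla\mathcal L(w^\star,\lambda^0)$ are $O_P(1)$.

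*Proof.* With $s(U_i)/n$ in place of $\lambda_i^0$, the claim follows from (5) and Chebyshev's inequality. It remains to show that
$$\mathbb E\big[\,|n\lambda_1^0-s(U_1)|\;\|\phi'(\varepsilon_1)x_1\|\,\big]=O(n^{-1/2}). \tag{6}$$
Markov's inequality gives $q(u)\lesssim(1-u)^{-1/4}$. By Assumption 2(c), $\mathbb E[\|\phi'(\varepsilon)x\|\mid U=u]\lesssim(1-u)^{-1/2}$.

Given $U_1=u$, the variable $R_1^0-1$ is $\mathrm{Binomial}(n-1,u)$ and is independent of the first sample. Given $R_1^0$, draw $Y$ uniformly from $[(R_1^0-1)/n,\,R_1^0/n]$. Then
$$n\lambda_1^0=\mathbb E[s(Y)\mid R_1^0],\qquad\mathbb E[(Y-u)^2\mid U_1=u]\le\frac{1-u}n+\frac1{n^2}.$$
Also $|s(Y)-s(u)|\le\int\mathbf 1\{|a-u|\le|Y-u|\}\,ds(a)$. The left side of (6) is therefore at most a constant times
$$\sup_{0<a<1}\int_0^1\min\Big\{1,\frac{(1-u)/n+n^{-2}}{(u-a)^2}\Big\}\frac{du}{\sqrt{1-u}}.$$
Substitute $1-u=t^2$ and $1-a=t_a^2$. The range $t\le n^{-1/2}$ contributes at most $2n^{-1/2}$. On the remaining range, the minimum is at most $\min\{1,\,2/(n(t-t_a)^2)\}$, whose integral is $O(n^{-1/2})$. ∎

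**Lemma 6.** Fix $h$ and let $D_k(h)=(S_k-S_k^0)(w^\star+h/\sqrt n)\ge0$. Then $\sup_{n,k}\mathbb ED_k(h)^2<\infty$. If $u\in(0,1)$ is fixed and $|k-nu|\le1$, then $D_k(h)\to\frac12h^\top\Gamma(u)h$ in $L^1$.

*Proof.* All losses below are evaluated at $w^\star+h/\sqrt n$. Put $\delta_i=|x_i^\top h|/\sqrt n$. We use the formula [15]
$$S_k=\min_\tau\Big\{(n-k)\tau+\sum_i(\ell_i-\tau)_+\Big\}. \tag{7}$$

*Second moment.* Let $\hat e$ be the $k$-th smallest of the $|\varepsilon_i|$, and take $\tau=\phi(\hat e)$ in (7). Then
$$D_k\le\sum_{R_i^0>k}(\tau-\ell_i)_++\sum_{R_i^0\le k}(\ell_i-\tau)_+\le\sum_iY_i(\hat e),$$
where $Y_i(e)=B_i\mathbf 1\{||\varepsilon_i|-e|\le\delta_i\}$ and $B_i=L\delta_i(|\varepsilon_i|+\delta_i)$. The moment assumption gives $\sum_i\mathbb EB_i^2=O(1)$. This controls the sample of rank $k$ and the diagonal terms in the square of the remaining sum.

By (4), $\sup_e\mathbb EY_i(e)=O(1/n)$. If $i\ne j$ and neither has rank $k$, then $\hat e$ is one of at most three specified order statistics of the other $n-2$ samples. These are independent of samples $i$ and $j$, so each cross term has expectation $O(n^{-2})$. The first claim follows, and it now suffices to prove convergence in probability.

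*Convergence.* Let $e=q(u)$, $I=\{i:|\varepsilon_i|>e\}$ and $\tau=\phi(e)+\phi'(e)\theta/\sqrt n$. Define
$$\Psi_n(h,\theta)=\sum_{i\in I}(\tau-\ell_i)_++\sum_{i\notin I}(\ell_i-\tau)_+.$$
For fixed $(h,\theta)$, a summand vanishes unless $||\varepsilon_i|-e|\lesssim(1+\|x_i\|)/\sqrt n$, and it is always $\lesssim(1+\|x_i\|)^2/\sqrt n$. Dominated convergence gives $\mathrm{Var}\,\Psi_n\to0$.

To compute the mean, condition on $x$ and substitute $\varepsilon=\pm(e+t/\sqrt n)$. With $m=\theta\pm x^\top h$, the summand multiplied by $\sqrt n$ tends to
$$\phi'(e)\big[\mathbf 1\{t>0\}(m-t)_++\mathbf 1\{t\le0\}(t-m)_+\big],$$
whose integral in $t$ is $\phi'(e)m^2/2$. The bounds above provide a dominating multiple of $(1+\|x\|)^3$. Hence, in probability,
$$\Psi_n(h,\theta)\to\Psi(h,\theta)=\tfrac12\phi'(e)G'(e)\,(\theta+\omega^\top h)^2+\tfrac12h^\top\Gamma(u)h,$$
where $\omega=\mathbb E[\mathrm{sgn}(\varepsilon)x\mid|\varepsilon|=e]$.

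Let $N=n-k-|I|=O_P(\sqrt n)$. Formula (7) becomes
$$S_k=\sum_{i\in I}\ell_i+N\phi(e)+\min_\theta\Big\{\frac{N\phi'(e)}{\sqrt n}\,\theta+\Psi_n(h,\theta)\Big\}.$$
The function $\Psi_n$ is convex in $\theta$. By (F1) and (F2), replacing it by $\Psi$ changes the minimum by $o_P(1)$. The resulting minimum is $\frac12h^\top\Gamma(u)h$ plus an affine function of $h$.

The sums $\sum_{i\in I}\ell_i$ and $S_k^0$ differ in $|N|$ terms. Each term is affine in $h$ up to an error $L\delta_i^2/2$, and $\max_i\delta_i^2=o_P(n^{-1/2})$. Thus, for each $h$,
$$D_k(h)=\tfrac12h^\top\Gamma(u)h+\alpha_n+a_n^\top h+o_P(1),$$
where $\alpha_n$ and $a_n$ do not depend on $h$. Since $D_k(0)=0$, we get $\alpha_n=o_P(1)$. Since $D_k(\pm t\mathbf e_j)\ge0$, we get $|a_{n,j}|\le t\,\Gamma_{jj}(u)/2+o_P(1)$ for every $t>0$. Hence $a_n=o_P(1)$. ∎

*Proof of Lemma 1.* By Taylor's formula and Lemmas 4 and 5, the term $\mathcal L(\cdot,\lambda^0)$ contributes $b_n^\top h+\frac12h^\top Hh+o_P(1)$. Since $n\Delta_k=\int(1-|nu-k|)_+\,ds(u)$, the other terms contribute
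$$\int\sum_k(1-|nu-k|)_+\,z_k\,D_k(h)\,ds(u).$$
By Lemma 6, the integrand is bounded in $L^1$ uniformly in $u$ and $n$, and for each $u$ it converges in $L^1$ to $\frac12z(u)h^\top\Gamma(u)h$. The integral therefore converges to $\frac12h^\top C_zh$. Uniformity in $h$ follows from (F1). ∎

### A.3 Volumes of subgradients

*Proof of Lemma 2.* The hyperplanes $r_i=\pm r_j$ partition $\mathbb R^d$ into finitely many relatively open convex faces. On a face $E$, the order of the losses and the set $T$ are constant. It suffices to prove the claim for $B\subset E\cap\mathcal B_n$, with an error uniform in $E$. Let $V$ be the direction space of $E$ and let $m$ be its codimension. Lemma 3(b) gives $m\ge|T|$.

Choose a ranking $R$ that sorts the losses on $E$. By (1), $F_n^z=\mathcal L(\cdot,\lambda^z)$ on $E$, where
$$\lambda_i^z=\sigma_1+\sum_k\Delta_k\big(z_k\mathbf 1\{R_i>k\}+(1-z_k)\mathbf 1\{R_i^0>k\}\big).$$
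This number lies between $\sigma_{R_i}$ and $\sigma_{R_i^0}$, so $\lambda^z$ is admissible.

All subgradients of $F_n^z$ at $w\in E$ have the same projection on $V$, namely that of $\nabla\mathcal L(w,\lambda^z)$. By Lemma 4, with probability tending to one this projection is an injective $C^1$ function of $w\in E\cap\mathcal B_n$. Its Jacobian is $(1+o_P(1))\det H_V$, where $H_V$ is the compression of $H$ to $V$. Fubini's theorem gives
$$\mathrm{MA}[F_n^z](B)=(1+o_P(1))\det H_V\int_B\mathrm{vol}_m\big(\partial F_n^z(w)\big)\,dw, \tag{8}$$
where $dw$ is Lebesgue measure on $E$, and zero-dimensional volume is counting measure. The same formula holds with $z=1$.

For $k\notin T$, the function $S_k$ is differentiable at $w$. So $\partial F_n^z(w)$ is a translate of the Minkowski sum $\sum_{k\in T}z_k\Delta_k\,\partial S_k(w)$. Split $T$ into maximal runs $J$ of consecutive integers. Each run corresponds to $|J|+1$ equal losses. The differences of their gradients span a subspace $W_J\subset V^\perp$ of dimension at most $|J|$. For $k\in J$, the set $\partial S_k(w)$ lies in a translate of $W_J$.

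If the spaces $W_J$ do not span $V^\perp$, the volume in (8) is zero for both $z$ and $1$. Otherwise, $m\ge|T|$ forces $\dim W_J=|J|$ and $V^\perp=\bigoplus_JW_J$. Multiplying the coefficients of one run $J$ by a common factor $a$ then multiplies the volume by $a^{|J|}$. The volume of a Minkowski sum of convex sets is nondecreasing in each coefficient. Hence $\mathrm{vol}_m(\partial F_n^z(w))$ lies between
$$\prod_J\Big(\min_{k\in J}z_k\Big)^{|J|}\mathrm{vol}_m(\partial F_n(w))\quad\text{and}\quad\prod_J\Big(\max_{k\in J}z_k\Big)^{|J|}\mathrm{vol}_m(\partial F_n(w)).$$
Both products equal $(1+o(1))Z(w)$, because $|T|\le d$ and $\log z$ is uniformly continuous. Substituting in (8) proves the lemma. ∎

Write $A_z=H+C_z$, so that the right side of (2) is $\det A_z/\det A_1$. To *tilt* an objective by $\xi$ is to subtract $\xi^\top w$ from it. If a tilted objective has no minimizer, we set $Z=0$.

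**Lemma 7.** Let $\zeta$ be uniform on a fixed cube $Q\subset\mathbb R^d$ and independent of the sample. Let $w_\zeta$ minimize $F_n$ tilted by $\zeta/\sqrt n$. Then $\mathbb EZ(w_\zeta)\to\det A_z/\det A_1$.

*Proof.* Let
$$\Phi_n^z(h)=n\big[F_n^z(w^\star+h/\sqrt n)-F_n^z(w^\star)\big]-b_n^\top h,$$
and regard $Z$ as a function of $h$. By Lemma 1, $\Phi_n^z\to\frac12h^\top A_zh$ locally uniformly in probability. Let $h_n(\zeta)$ minimize $\Phi_n^1$ tilted by $\zeta$. By strict convexity, $\mathrm{MA}[\Phi_n^1]$ is the image of Lebesgue measure under $h_n$. Define
$$I_n(b)=\frac1{|Q|}\int_{Q-b}Z(h_n(\zeta))\,d\zeta,$$
so that $\mathbb EZ(w_\zeta)=\mathbb EI_n(b_n)$.

Fix $b$. Let $B=A_1^{-1}(Q-b)$, and let $B_-$ and $B_+$ be slightly smaller and larger concentric copies of $B$. By (F2), with probability tending to one,
$$\partial\Phi_n^1(B_-)\subset Q-b\subset\partial\Phi_n^1(B_+).$$
Then $|Q|I_n(b)$ lies between the two integrals $\int_{B_\pm}Z\,d\,\mathrm{MA}[\Phi_n^1]$. By Lemma 2, they equal $(1+o_P(1))\mathrm{MA}[\Phi_n^z](B_\pm)$. By (F3), they converge to $|B_\pm|\det A_z$. Letting $B_\pm$ approach $B$ gives $I_n(b)\to\det A_z/\det A_1$ in probability.

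Since $0\le Z\le1$, the functions $I_n$ are bounded and have a common Lipschitz constant. The convergence is therefore locally uniform in $b$, and $b_n=O_P(1)$ completes the proof. ∎

### A.4 Removing the tilt

*Proof of Theorem 1.* Fix small $p,\delta>0$. Constants in the terms $O(p)$ and $O(\delta)$ below do not depend on $n$, $p$ or $\delta$. We describe a sample point by $(x,\varepsilon)$, with $y=x^\top w^\star+\varepsilon$.

*Step 1: translating marked samples.* The joint density $f_0$ of $(x,\varepsilon)$ is bounded below on some ball on which $\varepsilon>0$ and $s(G(\varepsilon))>0$. Choose a probability density $\psi$ supported in this ball, with $\sqrt\psi$ smooth. Given the sample, independently mark each $i$ with probability $p\psi(x_i,\varepsilon_i)/f_0(x_i,\varepsilon_i)=O(p)$. Let $c_i\in\{0,1\}$ be the mark. Then $\mathbb P(c_i=1)=p$, and marked points have density $\psi$.

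For $\theta=(t,t_0)\in\mathbb R^d\times\mathbb R$, let $\mathcal D_\theta$ be the marked sample $(x_i+c_it,\ \varepsilon_i+c_it_0,\ c_i)_{i\le n}$. For one observation, the squared Hellinger distance from the untranslated law is
$$p\int\big(\sqrt\psi(\cdot-\theta)-\sqrt\psi\big)^2\le\|\theta\|^2\int\|\nabla\sqrt\psi\|^2 .$$
Squared Hellinger distance is subadditive over products. Therefore
$$d_{\rm TV}(\mathcal D_\theta,\mathcal D_0)=O(\delta)\qquad\text{for }\theta\in\Theta_n=[-\delta/\sqrt n,\ \delta/\sqrt n]^{d+1}. \tag{9}$$

*Step 2: good samples.* Let $\rho_0=\mathbb E[c\,s(U)\phi'(\varepsilon)]>0$. Call a marked sample *good* if its objective has a unique minimizer $w^\star+h$ and the following hold.

1. No marked loss is tied with another loss at the minimizer.
2. $\|h\|\le\eta_n$ and $n^{-1}\sum_i(\|x_i\|^2+\varepsilon_i^2)\le\mathbb E(\|x\|^2+\varepsilon^2)+1$.
3. At the minimizer, every sorted weight vector $\lambda$ satisfies $\nabla^2\mathcal L\succeq H/2$, and $\rho:=\sum_ic_i\lambda_i\phi'(r_i)$ satisfies $|\rho-\rho_0|\le\eta_n$.

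Under condition 1, $\rho$ is determined by the marks and the residual vector.

For $\mathcal D_0$, Lemma 1 gives $h=O_P(n^{-1/2})$. Lemma 4 and the law of large numbers then show that conditions 2 and 3 hold with probability tending to one, provided $\eta_n\to0$ slowly enough. At most $2d$ samples are tied, and each is marked with conditional probability $O(p)$. By (9), uniformly in $\theta\in\Theta_n$,
$$\mathbb P(\mathcal D_\theta\text{ is not good})\le O(p+\delta)+o(1). \tag{10}$$

*Step 3: from a translation to a tilt.* Fix $\mathcal D_0$, and let $\mathcal G$ be the set of $\theta\in\Theta_n$ for which $\mathcal D_\theta$ is good. For $\theta\in\mathcal G$, take $h$ and $\rho$ from $\mathcal D_\theta$ and put
$$\xi=\rho\,t,\qquad v=t_0-t^\top h,\qquad\Xi(\theta)=(\xi/\rho_0,\ v).$$
At $w^\star+h$, the samples $\mathcal D_\theta$ and $\mathcal D_{(0,v)}$ have the same residuals $r_i=\varepsilon_i-x_i^\top h+c_iv$.

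Optimality for $\mathcal D_\theta$ gives a convex combination $\hat\lambda$ of sorted weight vectors such that
$$-\sum_i\hat\lambda_i\phi'(r_i)\,x_i+\mu_n(w^\star+h)=\Big(\sum_ic_i\hat\lambda_i\phi'(r_i)\Big)t=\xi .$$
The left side is a subgradient of the objective of $\mathcal D_{(0,v)}$. So $w^\star+h$ minimizes that objective tilted by $\xi$, with exactly the same set $T$. That objective is strictly convex, so $(\xi,v)$ determines $h$, then $\rho$, and then $\theta$. Hence $\Xi$ is injective on $\mathcal G$.

*Step 4: the Jacobian.* Partition $\mathcal G$ into finitely many pieces according to the order of the optimal losses and the equations $r_i=\pm r_j$ that hold there. On one piece, these equations involve only unmarked samples. They therefore define an affine subspace $\mathcal A$ that does not depend on $\theta$.

Fix a sorted weight vector $\lambda$ for this piece, and write $\mathcal L_\theta$ for the weighted objective of $\mathcal D_\theta$. On $\mathcal A$, the objective agrees with $\mathcal L_\theta(\cdot,\lambda)$ near its minimizer. By convexity, $w^\star+h$ minimizes $\mathcal L_\theta(\cdot,\lambda)$ over $\mathcal A$.

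By condition 3 and the implicit function theorem, this constrained minimizer is $C^1$ in $\theta$ near each point of the piece. The mixed derivative is
$$\partial_\theta\nabla\mathcal L_\theta=-\sum_ic_i\lambda_i\Big[\phi''(r_i)(x_i+t)\,(-h^\top,\ 1)+\phi'(r_i)\,(I,\ 0)\Big].$$
It is $O(1)$ by condition 2 and $\lambda_i\le\|s\|_\infty/n$. Hence $\partial_\theta h=O(1)$, and then $\partial_\theta\rho=\sum_ic_i\lambda_i\phi''(r_i)\,\partial_\theta r_i=O(1)$.

Thus on each piece, $\Xi$ is locally the restriction of a $C^1$ map whose derivative at points of the piece is $I+O(\eta_n+n^{-1/2})$. The definition of $\Xi$ also gives $\Xi(\mathcal G)\subset(1+o(1))\Theta_n$. These error bounds are deterministic.

*Step 5: conclusion.* Let $Z_\theta$ be the value of $Z$ at the minimizer for $\mathcal D_\theta$. For $\theta'=(\xi/\rho_0,v)$, let $\tilde Z_{\theta'}$ be its value at the minimizer for $\mathcal D_{(0,v)}$ tilted by $\xi$. Steps 3 and 4 give
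$$\int_{\mathcal G}Z_\theta\,d\theta=(1+o(1))\int_{\Xi(\mathcal G)}\tilde Z_{\theta'}\,d\theta',\qquad|\Xi(\mathcal G)|=(1+o(1))|\mathcal G|.$$
Both integrands lie in $[0,1]$. Their averages over $\Theta_n$ therefore differ by at most $2|\Theta_n\setminus\mathcal G|/|\Theta_n|+o(1)$. By (10), this has expectation at most $O(p+\delta)+o(1)$.

By (9), the expected average of $Z_\theta$ is $\mathbb EZ(\hat w)+O(\delta)$. Again by (9), replacing $\mathcal D_{(0,v)}$ by $\mathcal D_0$ changes the expected average of $\tilde Z_{\theta'}$ by $O(\delta)$. After this replacement, Lemma 7 applies with $Q=[-\rho_0\delta,\rho_0\delta]^d$. Hence
$$\limsup_n\Big|\mathbb EZ(\hat w)-\frac{\det A_z}{\det A_1}\Big|=O(p+\delta).$$
Let $p,\delta\to0$. ∎

*Proof of Corollaries 1 and 2.* For constant $z$, the right side of (2) is $\prod_j(1+z\gamma_j)/(1+\gamma_j)$. This is the generating function of the stated Bernoulli sum. Since $K_n\le d$, both the laws and the means converge. If $ds\ne0$, then $C\succ0$ because $\Gamma(u)\succ0$.

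In Corollary 2, $w_0$ satisfies (5), so $w^\star=w_0$. Given $|\varepsilon|$, the vector $\mathrm{sgn}(\varepsilon)x$ has mean zero and covariance $\mathbb Exx^\top$. Hence $H^{-1}C=\gamma I$.

For the square loss and Gaussian noise, rescale so that $\varepsilon\sim N(0,1)$. Then $eG'(e)=\mathbb E[(\varepsilon^2-1)\mathbf 1\{|\varepsilon|>e\}]$. Fubini's theorem gives $\gamma=\mathbb E[(\varepsilon^2-1)s(U)]=\kappa-1$. ∎

### A.5 The finite-sample bound

*Proof of Theorem 2.* After an affine change of $w$ and a rescaling of the residuals, we may assume that $[X\ \mathbf y]$ has independent standard Gaussian entries. Its column space $V$ is a uniform $(d+1)$-dimensional subspace of $\mathbb R^n$. Given $V$, the line in $V$ orthogonal to the columns of $X$ is uniform.

Fix a permutation $\lambda$ of $\sigma$ and let $\Lambda=\mathrm{diag}(\lambda)$. Its compression $\Lambda_V$ to $V$ is almost surely positive definite. The weighted least-squares residual $r^\lambda\in V$ is nonzero and satisfies $X^\top\Lambda r^\lambda=0$. So $\Lambda_Vr^\lambda$ spans the uniform line above. Up to sign, $r^\lambda$ therefore has the direction of $\Lambda_V^{-1}g'$, with $g'$ standard Gaussian in $V$. Integration in polar coordinates shows that this direction has density
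$$\frac{\det\Lambda_V}{\|\Lambda_Vu\|^{d+1}}$$
with respect to the uniform law of a unit vector $u\in V$.

We have $K_n=0$ exactly when, for some $\lambda$, the entries of $|r^\lambda|$ are distinct and have sorted weight vector $\lambda$. These events are disjoint for distinct vectors $\lambda$, since the minimizer is unique. Summing over $\lambda$ gives
$$\mathbb P(K_n=0)=\mathbb E\,\frac{\det\Lambda_V}{\|\Lambda_Vu\|^{d+1}}. \tag{11}$$
Here $u$ is uniform on the unit sphere of $\mathbb R^n$, and $\Lambda$ now carries the weights sorted according to $|u|$. Also $V=\mathbb Ru\oplus W$, where $W$ is a uniform $d$-dimensional subspace of $u^\perp$.

Let $m=u^\top\Lambda u$. Chebyshev's sum inequality gives $m\ge1/n$, and $nm$ has the law of $\kappa_n$. We have $\|\Lambda_Vu\|\ge m$, and Fischer's inequality [7] gives $\det\Lambda_V\le m\det\Lambda_W$.

Let $a_1,\dots,a_{n-1}\ge0$ be the eigenvalues of the compression of $\Lambda$ to $u^\perp$. They sum to $1-m$. The Cauchy–Binet formula, symmetry and Maclaurin's inequality give
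$$\mathbb E[\det\Lambda_W\mid u]=\binom{n-1}{d}^{-1}\sum_{|S|=d}\ \prod_{j\in S}a_j\le\Big(\frac{1-m}{n-1}\Big)^d\le n^{-d}.$$
Substituting in (11) yields $\mathbb P(K_n=0)\le\mathbb E(nm)^{-d}=\mathbb E\kappa_n^{-d}$.

For a fixed bounded spectrum, the square roots of the numerator and denominator of $\kappa_n$ are $(\|s\|_\infty/n)^{1/2}$-Lipschitz functions of $g$. They converge in probability to $\sqrt\kappa$ and $1$. Gaussian concentration gives $\mathbb P(\kappa_n\le\kappa')\le c_1e^{-c_2n}$. Since $\kappa_n\ge1$, the last claim follows. ∎

## B Example

Identity (11) solves a random version of the two-sample example in [4]. Take $n=2$, $d=1$, standard Gaussian data and $0<\sigma_1\le\sigma_2$. Then $V=\mathbb R^2$, and
$$\mathbb P(K_2=0)=\frac4\pi\int_0^{\pi/4}\frac{\sigma_1\sigma_2\,da}{\sigma_2^2\cos^2a+\sigma_1^2\sin^2a}=\frac4\pi\arctan\frac{\sigma_1}{\sigma_2}.$$
This equals one for the average loss and tends to zero as the risk approaches the maximum loss. Any inequality between the two weights makes a tie occur with positive probability.
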